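\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\Prox}{Prox}

\begin{document}
\title{A Short Convergence Proof for Proximal Stochastic Denoising Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for SNORE Prox}
\institute{}
\maketitle

\begin{abstract}
SNORE Prox restores an image by alternating a stochastic denoising step with a
proximal step on the data-fidelity term. Renaud, Hermant and Papadakis proved
that it reduces the gradient of an explicit non-convex objective at the rate of
stochastic gradient descent. We give a simpler proof of their theorem, under the
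same assumptions and for the whole range of step-sizes. The proof bounds the
length of a single step from above and from below. The variance of the noise
enters both bounds with the same leading coefficient, and cancels to first
order. The step-sizes no longer have to be monotone.

\keywords{Plug-and-play, stochastic proximal gradient, weak convexity}
\end{abstract}

\section{Introduction}

\textbf{Restoration with a denoiser.}
Plug-and-Play~\cite{pnp} and Regularization by Denoising~\cite{red} use a
Gaussian denoiser $D_\sigma$ as an image prior. SNORE Prox~\cite{snore} is a
stochastic method of this family. Given a data-fidelity term $f:\R^d\to\R$,
parameters $\lambda,\sigma>0$, step-sizes $\delta_k>0$ and a point $x_0\in\R^d$,
it computes
\begin{equation}\label{eq:algo}
x_{k+1}=\Prox_{\delta_k f}\Big(x_k-\frac{\delta_k\lambda}{\sigma^2}
\big(x_k-D_\sigma(x_k+\sigma z_{k+1})\big)\Big),
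\end{equation}
where the $z_k\sim\mathcal N(0,I_d)$ are independent and $\Prox_{\delta f}(x)$
minimizes $f+\frac1{2\delta}\norm{\cdot-x}^2$. For a gradient-step
denoiser~\cite{gs}, this is a Stochastic Proximal Gradient Descent (SPGD) on an
explicit non-convex function $F=f+\lambda g_\sigma$.

\textbf{The convergence theorem.}
The main result of Renaud, Hermant and Papadakis~\cite[Lemma~3]{rhp} concerns a
weakly convex and smooth $f$. It gives constants $A,B$ such that, for every $N$,
\begin{equation}\label{eq:main}
\sum_{k=0}^N\frac{\delta_k}{2}\,\eE\big[\norm{\nabla F(x_k)}^2\big]
\le A\,\big(F(x_0)-F^\ast\big)+B\sum_{k=0}^N\delta_k^2,
\end{equation}
where $F^\ast$ is a lower bound of $F$. The admissible step-sizes do not depend
on the smoothness constant of $f$. This estimate underlies their guarantees for
constant and decreasing step-sizes~\cite[Propositions~1--3]{rhp}.

\textbf{The difficulty is the order of the noise term.}
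The classical descent analysis of SPGD~\cite{glz} loses a term of order
$\delta_k$ at each iteration, whereas \eqref{eq:main} requires order
$\delta_k^2$. In~\cite{rhp} this is overcome in two stages. The first bounds the
sum of the squared residuals $\norm{x_{k+1}-x_k}^2$, using a descent inequality,
an auxiliary noise-free iterate, the Lipschitz continuity of the proximal
operator and a weighted summation. The second starts from another descent
inequality, treats $\nabla f(x_{k+1})-\nabla f(x_k)$ as a bias, and controls this
bias with the first stage. Almost sure summability is then obtained from the
Robbins--Siegmund theorem.

Other approaches change the potential or the algorithm (Table~\ref{tab:proofs}).
Davis and Drusvyatskiy~\cite{dd} replace $F$ by its Moreau envelope, a potential
that also gives exact bounds for convex problems~\cite{cr}. Gao, Rodomanov and
Stich~\cite{grs} add momentum. The recent Plug-and-Play
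analyses~\cite{equiv,annealed} address related schemes, in which $f$ is handled
by an explicit gradient step. The proof in~\cite{rhp} is the only earlier one we
know of \eqref{eq:main} under its exact hypotheses.

\begin{table}[ht]
\centering\scriptsize
\begin{tabular}{|c|c|c|}
\hline
Reference & Quantity bounded & Treatment of the noise\\
\hline
\cite{glz} & gradient mapping & noise-free iterate, mini-batches\\
\cite{dd} & gradient of the Moreau envelope & change of potential\\
\cite{grs} & $\nabla F$ & momentum\\
\cite{rhp} & $\nabla F$ & noise-free iterate, two descent inequalities\\
this note & $\nabla F$ & cancellation in one descent inequality\\
\hline
\end{tabular}
\vspace{0.2cm}
\caption{Proof strategies for non-convex SPGD.}\label{tab:proofs}
\vspace{-0.6cm}
\end{table}

\textbf{Contributions.}
\textbf{(a)} We prove \eqref{eq:main} with one descent inequality and one
telescoping sum (Theorem~\ref{thm:main}). The idea is to bound the residual
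\emph{from below} by the noisy gradient of $F$ (Lemma~\ref{lem:residual}). Noise
lengthens the step, and the resulting extra descent offsets the loss of order
$\delta_k$. No auxiliary iterate, regularity of the proximal operator or bias
estimate is needed. Each inequality we use is standard, and we claim only this
way of combining them.
\textbf{(b)} In Sections~\ref{ssec:constant} and~\ref{ssec:varying} we recover
Propositions~1--3 of~\cite{rhp}, without monotone step-sizes and without a
martingale convergence theorem.

\section{Convergence analysis: two bounds on the residual}\label{sec:residual}

We work under the hypotheses of~\cite[Lemma~3]{rhp}, where they are numbered 1, 2
and~4.

\begin{assumption}\label{ass:potential}
$D_\sigma=I_d-\nabla h_\sigma$ for some differentiable $h_\sigma:\R^d\to\R_+$.
\end{assumption}
The objective is $F=f+\lambda g_\sigma$, with
$g_\sigma(x)=\sigma^{-2}\,\eE_z[h_\sigma(x+\sigma z)]$ and
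$z\sim\mathcal N(0,I_d)$.

\begin{assumption}\label{ass:regularity}
For some $L,\rho\ge0$ and $F^\ast\in\R$:
(a) $D_\sigma$ is $L$-Lipschitz;
(b) $f$ is differentiable and $f+\frac\rho2\norm{\cdot}^2$ is convex;
(c) $F\ge F^\ast$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For some $M\ge0$, the function $f$ is $M$-smooth, meaning that
$f(y)\le f(x)+\dotprod{\nabla f(x),y-x}+\frac M2\norm{y-x}^2$ for all
$x,y\in\R^d$.
\end{assumption}

We set
\[
\ell=\frac{\lambda(L+1)}{\sigma^2},\qquad K=\ell+\rho,\qquad
V=\frac{\lambda^2L^2d}{\sigma^2}.
\]
Thus $1/K=\frac{\sigma^2}{\lambda(L+1)+\rho\sigma^2}$ is the largest step-size
allowed in~\cite{rhp}. We write $\eE_k$ for the expectation over $z_{k+1}$ with
$x_k$ fixed, and we denote the gradient noise by
\[
\xi_k=\frac{\lambda}{\sigma^2}\big(x_k-D_\sigma(x_k+\sigma z_{k+1})\big)
-\lambda\nabla g_\sigma(x_k).
\]
As in~\cite{rhp}, the denoiser matters only through the following properties.

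\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{ass:potential} and~\ref{ass:regularity}(a),
$\lambda\nabla g_\sigma$ is $\ell$-Lipschitz, $\eE_k[\xi_k]=0$ and
$\eE_k[\norm{\xi_k}^2]\le V$.
\end{lemma}
\begin{proof}
Since $\nabla h_\sigma$ grows at most linearly, we may differentiate under the
expectation:
$\nabla g_\sigma(x)=\sigma^{-2}(x-\eE_z[D_\sigma(x+\sigma z)])$. The first two
claims follow. A variance is at most the mean squared distance to any fixed
point, so
\[
\eE_k\big[\norm{\xi_k}^2\big]
\le\frac{\lambda^2}{\sigma^4}\,
\eE_z\big[\norm{D_\sigma(x_k+\sigma z)-D_\sigma(x_k)}^2\big]
\le\frac{\lambda^2L^2}{\sigma^2}\,\eE_z\big[\norm z^2\big]=V,
\]
which is the third claim.\qed
\end{proof}

Expanding the square in the proximal operator shows that $x_{k+1}$ minimizes
\[
\phi_k(u)=f(u)+\dotprod{\lambda\nabla g_\sigma(x_k)+\xi_k,\,u-x_k}
+\frac1{2\delta_k}\norm{u-x_k}^2 .
\]
If $\delta_k\le1/K$, then $\delta_k\rho<1$, so $\phi_k$ is strongly convex and
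$x_{k+1}$ is well defined.

\begin{lemma}\label{lem:residual}
Let Assumptions~\ref{ass:potential}--\ref{ass:smooth} hold and let
$\delta_k\le1/K$. Put $\alpha_k=\frac1{\delta_k}-\frac K2$ and
$\beta_k=\frac1{\delta_k}+M$. For every realization of the noise,
\begin{align}
\frac{\alpha_k}2\norm{x_{k+1}-x_k}^2
&\le F(x_k)-F(x_{k+1})+\frac1{2\alpha_k}\norm{\xi_k}^2,\label{eq:upper}\\
\beta_k\norm{x_{k+1}-x_k}&\ge\norm{\nabla F(x_k)+\xi_k}.\label{eq:lower}
\end{align}
\end{lemma}

Inequality~\eqref{eq:upper} is the usual sufficient decrease estimate for a
weakly convex proximal term (see~\cite{relaxed} for the deterministic case), with
the noise separated by Young's inequality as in~\cite[Lemma~2]{grs}.
Inequality~\eqref{eq:lower} is the textbook bound on the gradient of a smooth
function by the distance to its minimizer~\cite{nesterov}, applied to $\phi_k$.

\begin{proof}
Let $s=x_{k+1}-x_k$. The condition $\nabla\phi_k(x_{k+1})=0$ reads
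$\nabla f(x_{k+1})+\lambda\nabla g_\sigma(x_k)=-s/\delta_k-\xi_k$. We add the
tangent inequality of the $\rho$-weakly convex $f$ at $x_{k+1}$ to the descent
lemma for $\lambda g_\sigma$ at $x_k$, and then use Young's inequality:
\begin{align*}
F(x_{k+1})-F(x_k)
&\le\dotprod{\nabla f(x_{k+1}),s}+\frac\rho2\norm s^2
+\dotprod{\lambda\nabla g_\sigma(x_k),s}+\frac\ell2\norm s^2\\
&=-\alpha_k\norm s^2-\dotprod{\xi_k,s}
\ \le\ -\frac{\alpha_k}2\norm s^2+\frac1{2\alpha_k}\norm{\xi_k}^2 .
\end{align*}
This is \eqref{eq:upper}. Next, let $w=\nabla\phi_k(x_k)=\nabla F(x_k)+\xi_k$.
The function $\phi_k$ is minimal at $x_{k+1}$ and $\beta_k$-smooth. Using
smoothness first at $x_k$ and then at $x_{k+1}$,
\[
\phi_k(x_{k+1})\le\phi_k\Big(x_k-\frac w{\beta_k}\Big)
\le\phi_k(x_k)-\frac{\norm w^2}{2\beta_k}
\le\phi_k(x_{k+1})+\frac{\beta_k}2\norm s^2-\frac{\norm w^2}{2\beta_k}.
\]
Comparing the two ends gives \eqref{eq:lower}.\qed
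\end{proof}

\section{Convergence analysis: critical points}\label{sec:critical}

We first combine the two bounds to obtain \eqref{eq:main}, and then specialize
the step-sizes.

\subsection{Main result}\label{ssec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:potential}--\ref{ass:smooth} hold, and suppose that
$0<\delta_k\le\bar\delta\le\frac{\sigma^2}{\lambda(L+1)+\rho\sigma^2}$ for
all~$k$. Then the iterates \eqref{eq:algo} satisfy \eqref{eq:main} for every
$N\in\N$, with
\[
A=2(1+\bar\delta M)^2,\qquad B=A\,(2M+K)\,V .
\]
\end{theorem}

For non-increasing step-sizes and $\bar\delta=\delta_0$, this
is~\cite[Lemma~3]{rhp}.

\begin{proof}
Insert \eqref{eq:lower} into \eqref{eq:upper} and apply $\eE_k$. Since $\xi_k$ is
centered,
\begin{align}
F(x_k)-\eE_k[F(x_{k+1})]
&\ge\frac{\alpha_k}{2\beta_k^2}\,\eE_k\big[\norm{\nabla F(x_k)+\xi_k}^2\big]
-\frac1{2\alpha_k}\,\eE_k\big[\norm{\xi_k}^2\big]\nonumber\\
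&=\frac{\alpha_k}{2\beta_k^2}\norm{\nabla F(x_k)}^2
-\frac{\beta_k^2-\alpha_k^2}{2\alpha_k\beta_k^2}\,\eE_k\big[\norm{\xi_k}^2\big].
\label{eq:key}
\end{align}
We have $\frac1{2\delta_k}\le\alpha_k\le\frac1{\delta_k}\le\beta_k$ and
$\beta_k-\alpha_k=M+\frac K2$. Hence
\[
\frac{\alpha_k}{2\beta_k^2}\ge\frac{\delta_k}{4(1+\delta_kM)^2}
\ge\frac{\delta_k}{2A},
\qquad
\frac{\beta_k^2-\alpha_k^2}{2\alpha_k\beta_k^2}
\le\frac{\beta_k-\alpha_k}{\alpha_k\beta_k}\le(2M+K)\,\delta_k^2 .
\]
With $\eE_k[\norm{\xi_k}^2]\le V$, inequality \eqref{eq:key} therefore gives
\[
\frac{\delta_k}2\norm{\nabla F(x_k)}^2
\le A\,\big(F(x_k)-\eE_k[F(x_{k+1})]\big)+B\,\delta_k^2 .
\]
As $F\ge F^\ast$, this shows by induction that each $F(x_k)$ is integrable. Taking
expectations and summing over $k=0,\dots,N$ yields \eqref{eq:main}.\qed
\end{proof}

The following remarks are not used in any proof.

\begin{remark}
The cancellation in \eqref{eq:key} needs $\alpha_k/\beta_k=1-O(\delta_k)$, and it
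needs the noise to stay inside the norm in \eqref{eq:lower}. The closest argument
we know is~\cite[Lemmas~2 and~4]{grs}, which also bounds the residual on both
sides but does not assume $f$ smooth. There $\alpha_k$ is replaced by
$\frac12(\frac1{\delta_k}-\ell)$, and the variance is subtracted in the lower
bound, so the two noise terms add up.
\end{remark}

\begin{remark}
The statement of~\cite[Lemma~3]{rhp} does not specify $A$ and $B$. Its proof
gives a value of $B$ that is quadratic in $M$, while ours is cubic. For
non-increasing step-sizes, \eqref{eq:key} also gives a quadratic one. Indeed, the
weights $\delta_k\beta_k^2/\alpha_k=(1+\delta_kM)^2/(1-\delta_kK/2)\le A$ are
then non-increasing. Multiplying \eqref{eq:key} by them and summing by parts
proves \eqref{eq:main} with $B=(2M+K)(\frac32+\delta_0M)V$.

The factor $d$ in $V$ is missing from the variance bound
in~\cite[Appendix~A]{rhp}, and it cannot be removed. For $f=0$,
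$D_\sigma=\frac12I_d$ and $x_0=0$, one can take $F^\ast=F(x_0)$, while
$\eE[\norm{\nabla F(x_1)}^2]$ is proportional to $d$. This affects only the values
of the constants in~\cite{rhp}.
\end{remark}

\subsection{Approximate critical points with a constant step-size}
\label{ssec:constant}

\begin{proposition}\label{prop:constant}
In the setting of Theorem~\ref{thm:main}, if $\delta_k=\delta$ for all $k$, then
\[
\frac1{N+1}\sum_{k=0}^N\eE\big[\norm{\nabla F(x_k)}^2\big]
\le\frac{2A}{\delta(N+1)}\big(F(x_0)-F^\ast\big)+2B\delta .
\]
\end{proposition}

This is~\cite[Proposition~1]{rhp}. The choice $\bar\delta=1/K$ makes $A$ and $B$
independent of~$\delta$.

\begin{proof}
Divide \eqref{eq:main} by $\delta(N+1)/2$.\qed
\end{proof}

\subsection{Critical points with varying step-sizes}\label{ssec:varying}

\begin{proposition}\label{prop:varying}
In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:min}
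\min_{0\le k\le N}\eE\big[\norm{\nabla F(x_k)}^2\big]
\le\frac{2A\,(F(x_0)-F^\ast)+2B\sum_{k=0}^N\delta_k^2}{\sum_{k=0}^N\delta_k}.
\end{equation}
If $\sum_k\delta_k^2<\infty$, then $\sum_k\delta_k\norm{\nabla F(x_k)}^2<\infty$
almost surely. If in addition $\sum_k\delta_k=\infty$, then almost surely
\[
\liminf_{k\to\infty}\norm{\nabla F(x_k)}=0
\qquad\text{and}\qquad
\lim_{N\to\infty}\ \min_{0\le k\le N}\norm{\nabla F(x_k)}=0 .
\]
\end{proposition}

This contains~\cite[Propositions~2 and~3]{rhp}.

\begin{proof}
A minimum is at most a weighted average, so \eqref{eq:main} gives \eqref{eq:min}.
If $\sum_k\delta_k^2<\infty$, then by \eqref{eq:main} and monotone convergence the
series $\sum_k\delta_k\norm{\nabla F(x_k)}^2$ has finite expectation. It is thus
finite almost surely. On that event, $\sum_k\delta_k=\infty$ forces
$\liminf_k\norm{\nabla F(x_k)}=0$, and the running minimum then tends to
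zero.\qed
\end{proof}

\section{Conclusion}

The critical point guarantees of~\cite{rhp} all follow from comparing two
elementary bounds on one step of SNORE Prox. Weak convexity of $f$ gives the upper
bound, smoothness of $f$ gives the lower bound, and their noise terms cancel to
first order. Since the denoiser appears only in Lemma~\ref{lem:noise}, the same
proof applies to any SPGD with such an $f$, a second term with Lipschitz gradient,
and centered noise of bounded variance.

\end{document}
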